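# Unavoidable disclosure in multiparty negotiations: Tight leakage bounds for Pareto optimal solutions and the Pareto frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decentralized negotiation methods aim to reach Pareto optimal agreements without disclosing the parties' value functions. Messages can be masked or encrypted, but a negotiator knows which proposals she is asked to evaluate. We determine how much these proposals must reveal. We consider a fixed number $n\ge2$ of negotiators, a large number $m$ of issues and a small accuracy $\varepsilon$. The value functions are strongly convex, have Lipschitz gradients and a fixed condition number bound $\kappa>1$, and are accessible only through evaluation and best-response questions. Leakage is the worst-case mutual information that a negotiator gains beyond the exact solution.

Even with a fully trusted mediator, every method asking at most $2^{m/5}$ questions leaks $\Omega(m\log(1/\varepsilon))$ bits in finding the Pareto optimal solution for given positive weights, and $\Omega(m\varepsilon^{1-n})$ bits in representing the Pareto frontier. A quantized gradient method that broadcasts all its messages matches both bounds. For fixed $\varepsilon$, finding one solution with one bit of leakage takes $m^{m/2}2^{\pm O(m)}$ questions. If the Hessians also obey a fixed Lipschitz bound, the two tasks separate. A trusted mediator can then represent the frontier with leakage $\gamma\le1$ using $O(m^2\varepsilon^{2-2n}/\gamma)$ questions, whereas finding one solution with $2^m$ questions still leaks $\Omega(m)$ bits.

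**Keywords:** Multiparty negotiations; Decentralized methods; Privacy preservation; Pareto frontier; Lower bounds

## 1. Introduction

Negotiators who bargain over many issues need help to find efficient agreements. They rarely have formulas for their value functions, and they do not want their opponents to learn these functions. Decentralized methods address both difficulties by letting a mediator ask a sequence of questions.

Constraint proposal methods ask for most preferred points on hyperplanes (Ehtamo et al., 1999). Improving direction methods elicit preferences near a tentative agreement (Ehtamo, Kettunen, & Hämäläinen, 2001). Decomposition methods ask for responses to prices (Heiskanen, 1999). Privacy was made an explicit objective by Sehgal and Pal (2005) and by Lou and Wang (2016). The latter authors combine a weighted subgradient iteration with random masks and vary the weights to represent the Pareto frontier. They ask whether an easily executed method can produce such a representation while protecting every party, and they argue informally that theirs does.

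The same aim is pursued in distributed optimization, for instance by homomorphic encryption (Lu & Zhu, 2018) and zero-sum masks (Gupta, Gade, Chopra, & Vaidya, 2020). These techniques protect messages. They do not hide from a party the points at which she evaluates her own function, and these points depend on the functions of the others. Elkordy et al. (2022) bound from above the information disclosed by a particular method with secure aggregation. Li et al. (2020) and Yu et al. (2026) use the information contained in the output as a lower bound. This leaves open how much the *search* for the output must disclose.

In this paper we answer that question, up to constant factors, for well-conditioned problems with many issues. The table gives the least possible leakage in bits, beyond the exact solution, for a fixed number of negotiators and small $\varepsilon$.

| Value functions | One Pareto optimal solution | The Pareto frontier |
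|---|---|---|
| Lipschitz gradients | $\Theta(m\log(1/\varepsilon))$ | $\Theta(m\varepsilon^{1-n})$ |
| Lipschitz gradients and Hessians | $\Omega(m)$ | at most $\gamma$, with $O(m^2\varepsilon^{2-2n}/\gamma)$ questions |

The lower bounds hold for all methods with at most $2^{m/5}$ questions, even if the mediator is trusted. The upper bounds in the first row use $O(\log(1/\varepsilon))$ and $O(\varepsilon^{1-n})$ questions and no protection at all. Hence, on that class, masks, encryption and a trusted mediator together reduce the worst-case leakage by at most a constant factor. The second row shows that one more order of smoothness makes the goal of Lou and Wang attainable for the whole frontier with a trusted mediator, although it remains unattainable for a single point.

Our measure of leakage follows the additional information of Bar-Yehuda, Chor, Kushilevitz, and Orlitsky (1993). Taking the exact solution as the benchmark follows Feigenbaum et al. (2006). Chains of indistinguishable inputs go back to Kushilevitz (1992), and Ada et al. (2014) prove trade-offs between privacy and communication for auctions. Those two-party lower bounds rely on the absence of a trusted third party. Known lower bounds in private optimization concern other goals, such as differential privacy (Nozari, Tallapragada, & Cortés, 2015; Menart & Nikolov, 2025) or hiding the minimizer from an eavesdropper (Xu, Xu, & Yang, 2021). We know of no earlier lower bound on the information that the questions of an arbitrary convex optimization method reveal beyond its solution. Our main new tool is an information inequality for stopped searches, Lemma 3.1.

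Section 2 sets up the model. Section 3 treats one Pareto optimal solution and Section 4 the frontier. Section 5 gives two examples and Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on multiparty negotiations

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $e_i$ for a coordinate vector and $\Delta_n$ for the unit simplex in $\mathbb R^n$. Derivatives are measured in operator norm. Logarithms, mutual information $I$ and relative entropy $\mathrm{KL}$ are in base 2. We use their standard properties (Cover & Thomas, 2006).

Fix $n\ge2$, $\kappa>1$ and $\rho>0$. Let $\mathcal F$ consist of the 1-strongly convex functions on $\mathbb R^m$ that have a $\kappa$-Lipschitz gradient and a minimizer in $B(0,1)$. Let $\mathcal F_\rho\subset\mathcal F$ consist of those with a $\rho$-Lipschitz Hessian. Negotiator $i$ wishes to minimize $f_i\in\mathcal F$, and $f=(f_1,\dots,f_n)$ is called a *profile*.

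For $\omega\in\Delta_n$, let $\hat x(\omega)$ be the minimizer of $F_\omega=\sum_i\omega_if_i$. For strictly convex value functions, the set of Pareto optimal solutions (POSs) is $\mathcal X_E=\hat x(\Delta_n)$ (Lou & Wang, 2016, Lemma 2.1). With $\theta=1-1/\kappa$, we have the standard estimates

$$|x-\hat x(\omega)|\le|\nabla F_\omega(x)|\le\kappa|x-\hat x(\omega)|,\qquad |x-\kappa^{-1}\nabla F_\omega(x)-\hat x(\omega)|\le\theta|x-\hat x(\omega)|.\tag{1}$$

Taking $x=0$ gives $|\hat x(\omega)|\le\kappa$, so $|\nabla f_i(\hat x(\omega))|\le2\kappa^2$. Therefore

$$|\hat x(\omega)-\hat x(\omega')|\le|\nabla F_{\omega'}(\hat x(\omega))|\le2\kappa^2\|\omega-\omega'\|_1.\tag{2}$$

Since $\mathcal X_E\subset B(0,\kappa)$, our lower bounds also cover the constrained model of Lou and Wang, with this ball as every constraint set.

### 2.2. Problem formulation

We study two problems.

- **Agreement problem.** A vector $\omega^*\in\Delta_n$ with positive components is given. The *exact solution* is $\hat x(\omega^*)$. An output is *accurate* if it is a point within distance $\varepsilon$ of it.
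- **Frontier problem.** The *exact solution* is the whole map $\hat x$. An output is *accurate* if it is a finite set within Hausdorff distance $\varepsilon$ of $\mathcal X_E$.

A *question* to negotiator $i$ is a proper closed convex function $\sigma$. She finds $x=\arg\min(f_i+\sigma)$ and returns $x$, $f_i(x)$ and $\nabla f_i(x)$. The indicator function of a point gives an ordinary evaluation. The indicator of a hyperplane gives a constraint proposal, and linear or quadratic $\sigma$ give price or proximal questions. Our algorithms use only evaluations. By the optimality condition, answers are *local*: an answer is unchanged if $f_i$ is replaced by a function in $\mathcal F$ with the same value and gradient at the returned point.

A *method* is a randomized mediator who adaptively asks at most $T\ge1$ questions in total and then announces an output. For every profile in the class considered, the output must be accurate with probability at least $3/4$. Computation is unrestricted, and all rules are assumed Borel measurable. The *view* $V_i$ of negotiator $i$ is the list of questions put to her, together with the output.

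**Definition 2.1.** The *leakage* $\mathcal L$ of a method is the supremum of $I(f;V_i)$ over all $i$ and all finitely supported random profiles $f$ in the class for which $f_i$ and the exact solution are constant.

Thus a negotiator is given her own function and the exact solution for free. Suppose a profile is a function of finite-valued random variables $(A,W)$, and $W$ determines $f_1$ and the exact solution. Conditioning on $W$ gives

$$\mathcal L\ge I(A;V_1\mid W).\tag{3}$$

The mediator is trusted, which makes lower bounds stronger. Consider any protocol in which each negotiator accesses her function through questions known to her and learns the output. The mediator can simulate it, including all masks, keys and secret choices, and $V_i$ is part of what negotiator $i$ sees in the original protocol. The model does not cover negotiators who can feed a formula for $f_i$ into a secure computation.

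Throughout, $c$, $C$, $m_0$ and $\varepsilon_0$ are positive constants depending only on $n,\kappa,\rho,\omega^*$. The values of $c$ and $C$ may change from line to line.

## 3. Leakage in finding a Pareto optimal solution

### 3.1. An unprotected decentralized algorithm

A *schedule* is a sequence of weights and radii $(\omega^k,r_k)$, $1\le k\le K$, such that

$$\Big(1-\frac1{2\kappa}\Big)r_k\le r_{k+1}\le r_k,\qquad\|\omega^{k+1}-\omega^k\|_1\le r_k.$$

The *descent at $\omega$ to radius $r$* has $\omega^k=\omega$ and $r_k=\max\{r,(1-\frac1{2\kappa})^{k-1}\}$, and it stops when $r_k=r$. Put $C_0=10\kappa^3$. Let $\mathcal N$ be a 1-net of $B(0,6\kappa C_0)$ with at most $(1+12\kappa C_0)^m$ points.

---

**Algorithm 1.** Unprotected quantized gradient algorithm.

**Input:** A schedule with $r_1=1$; $y_0=0$; $g_i^0=0$ for all $i$.

**For** $k=1,\dots,K$:

1. Each negotiator $i$ broadcasts the point $g_i^k$ of $g_i^{k-1}+r_k\mathcal N$ nearest to $\nabla f_i(y_{k-1})$.
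2. Everyone computes $y_k=y_{k-1}-\kappa^{-1}\sum_i\omega_i^kg_i^k$.

---

Quantizing gradient differences in this way is known (Tsitsiklis & Luo, 1987; Alistarh & Korhonen, 2020). Our first result is that this algorithm already has the optimal order of leakage.

**Theorem 3.1.** *Consider the agreement problem on $\mathcal F$, with $m\ge m_0$ and $\varepsilon\le\varepsilon_0$.*

*(i) Every method with $T\le2^{m/5}$ has $\mathcal L\ge c\,m\log(1/\varepsilon)$.*

*(ii) Algorithm 1 solves the problem with $T\le C\log(1/\varepsilon)$ and $\mathcal L\le C\,m\log(1/\varepsilon)$.*

The two parts are proved in Appendices D and F. The hard functions are infinitely differentiable, and $\kappa$ may be arbitrarily close to 1.

### 3.2. Why the questions disclose information

An *$(N,d)$-pair* $(P,Q)$ is defined as follows. The vector $P$ is uniform on $\{1,\dots,N\}^d$, and $P-Q$ is uniform on $\{0,1\}^d$ and independent of $P$. One may picture $P$ as a vertex of a grid and $Q$ as an adjacent cell.

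In our construction, $P$ describes the coarse shape of $f_2$. The cell $Q$ determines both the solution and a small hidden feature of $f_1$, which the mediator has to find. Suppose the search did not reveal which vertex of $Q$ is the true one. Then it would begin in the same way at neighboring vertices, and hence along a random walk across the grid. But a short list of points cannot find a feature that may be anywhere. The following lemma makes this argument quantitative.

**Lemma 3.1.** *Let $(P,Q)$ be an $(N,d)$-pair with $N,d\ge3$. Let $Z_q$, $q\in\{0,\dots,N\}^d$, be Borel subsets of a Euclidean space. Let $Y$ be a random finite list of points, conditionally independent of $Q$ given $P$. Write $Y^q$ for the list cut after its first entry in $Z_q$, or the whole list if there is no such entry. Suppose that*

*(a) $Y$ meets $Z_Q$ with probability at least $1/2$;*

*(b) $Y$ always meets $Z_q$ for at most $32^{-d}N^{d-2}$ values of $q$.*

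*Then $I(P;Y^Q\mid Q)\ge d/(4N^2)$.*

The next lemma realizes the pair by small perturbations of a quadratic.

**Lemma 3.2.** *Let $\ell\ge4$, $R=\ell^3$ and $N\ge R$ be integers, and put $\lambda=1/(16\ell N)$. Let $(P,Q)$ be an $(N,d)$-pair. There are points $b_q\in\mathbb R^d$, balls $Z_q=B(b_q,16R\lambda)\subset B(0,1/2)$, and $C^\infty$ functions $\phi_Q,\psi_P,\zeta_{P,Q}$, supported in $Z_Q$, $B(0,1)$ and $B(b_Q,2\lambda)$ respectively, with the following properties.*

*(a) For an absolute constant $C_1$, the three Hessians have norm at most $C_1/\ell$. The third derivatives of $\phi_Q$ and $\psi_P$ have norm at most $C_1N/(\ell R)$.*

*(b) The gradient of $\frac12|x|^2+\phi_Q+\psi_P$ vanishes at $b_Q$. On $B(b_Q,\lambda)$, the functions $\phi_Q$ and $\psi_P+\zeta_{P,Q}$ are affine and*

$$\tfrac12|x|^2+\phi_Q+\psi_P+\zeta_{P,Q}=\tfrac12|x-b_Q|^2+\text{const}.$$

*The restriction of $\psi_P+\zeta_{P,Q}$ to this ball is determined by $Q$ and an integer $J(P,Q)\in\{0,\dots,d\}$.*

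*(c) For $t\ge1$, a ball of radius $16t\lambda$ contains $b_q$ for at most $(13t)^d$ values of $q$.*

*(d) For every $y$, $\Pr(|y-b_Q|\le2\lambda\mid P)\le2^{-d/2}$.*

The last lemma shows that one such perturbation forces leakage even when it is part of a larger problem.

**Lemma 3.3.** *In Lemma 3.2, take $N=1000R$ and $d$ sufficiently large in terms of $\ell$. Consider a method on $\mathcal F$, for either problem, with $T\le2^{d/4}$. Let $U$ be finite-valued and independent of $(P,Q)$. Let $f$ be a profile determined by $(P,Q,U)$, and let $f^0$ be a profile determined by $(P,U)$ with $f_1^0$ constant. Suppose there are fixed Borel maps $\xi$ and $\eta$ into $\mathbb R^d$ such that*

*(i) $f_1$ and $f_1^0$ have the same value and gradient wherever $\xi(x)\notin Z_Q$;*

*(ii) for $i\ge2$, $f_i$ and $f_i^0$ have the same value and gradient wherever $\xi(x)\notin B(b_Q,2\lambda)$;*

*(iii) $\eta$ sends every output that is accurate for $f$ into $Z_Q$.*

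*Then the run on $f$ satisfies $I(P;V_1\mid Q)\ge d/(5N^2)$.*

These lemmas are proved in Appendices A–C. Theorem 3.1(i) follows by nesting $\Theta(\log(1/\varepsilon))$ independent perturbations and adding their contributions. Nested hard instances (Nemirovski & Yudin, 1983) and addition by the chain rule (Bar-Yossef, Jayram, Kumar, & Sivakumar, 2004) are established techniques.

### 3.3. Trading questions for privacy

With many more questions, a trusted mediator can estimate the solution precisely and hide the remaining error under noise. Masking an approximation by noise appears in Feigenbaum et al. (2006).

---

**Algorithm 2.** Noisy tracking algorithm.

**Input:** A schedule, a starting point $y_0$ and an estimation rule.

**For** $k=1,\dots,K$:

1. The mediator asks the negotiators with $\omega_i^k>0$ for gradients at points determined by $y_{k-1}$ and the rule.
2. The mediator computes a secret estimate $z_k$ of $\hat x(\omega^k)$.
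3. The mediator sets $y_k=z_k+r_k\Xi_k/\sqrt m$, where $\Xi_k$ is a fresh, secret standard Gaussian vector.

---

*Search rule.* Given $0<\gamma\le1$, let $\mathcal N_\gamma$ be a $(\sqrt\gamma/\kappa)$-net of $B(0,2C_0)$ that contains $0$ and has at most $(1+4\kappa C_0/\sqrt\gamma)^m$ points. Ask at all points of $y_{k-1}+r_k\mathcal N_\gamma$. If one of them has $|\nabla F_{\omega^k}|\le\sqrt\gamma\,r_k$, take it as $z_k$. Otherwise take the gradient step $z_k=y_{k-1}-\kappa^{-1}\nabla F_{\omega^k}(y_{k-1})$.

**Theorem 3.2.** *Consider the agreement problem on $\mathcal F$, with $m\ge m_0$ and $\varepsilon\le\varepsilon_0$.*

*(i) Every method with $T\le2^{m^2}$ has $\mathcal L\ge c\,m\,T^{-2/m}$.*

*(ii) For $4^{-m}\le\gamma\le1$, Algorithm 2 with the search rule solves the problem with*

$$T\le(C/\gamma)^{m/2}\log(1/\varepsilon),\qquad\mathcal L\le C\gamma\,m\log(1/\varepsilon).$$

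The two parts are proved in Appendices D and F. Taking $\gamma$ of order $1/(m\log(1/\varepsilon))$ gives the following consequence.

**Corollary 3.1.** *For fixed $\varepsilon\le\varepsilon_0$ and $m\to\infty$, the least number of questions that solves the agreement problem on $\mathcal F$ with $\mathcal L\le1$ is $m^{m/2}2^{\pm O(m)}$.*

## 4. Leakage in representing the Pareto frontier

### 4.1. Functions with Lipschitz gradients

Following Lou and Wang (2016), we vary the weights and start each computation from the preceding estimate. A tour around a spanning tree of a grid in $\Delta_n$, with mesh proportional to $\varepsilon$, gives a path from $e_1$ of $\ell_1$-length at most $C\varepsilon^{2-n}$. We choose the mesh so that the path passes within $\ell_1$-distance $\varepsilon/(8\kappa^2)$ of every weight vector.

For $r\le\varepsilon/(8\kappa^2)$, the *sweep of radius $r$* is the schedule with $r_k=r$ and $\omega^1=e_1$ that follows this path in steps of length $r$. It has at most $C\varepsilon^{2-n}/r$ steps. By (2), every POS is within $\varepsilon/2$ of some $\hat x(\omega^k)$. The points $y_k$ of a sweep therefore form an accurate output whenever

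$$|y_k-\hat x(\omega^k)|\le\varepsilon/2\quad\text{for all }k.\tag{4}$$

**Theorem 4.1.** *Consider the frontier problem on $\mathcal F$, with $m\ge m_0$ and $\varepsilon\le\varepsilon_0$.*

*(i) Every method with $T\le2^{m/5}$ has $\mathcal L\ge c\,m\,\varepsilon^{1-n}$.*

*(ii) Algorithm 1 solves the problem with $T\le C\varepsilon^{1-n}$ and $\mathcal L\le C\,m\,\varepsilon^{1-n}$.*

The two parts are proved in Appendices E and F. In the worst case, each of order $\varepsilon^{1-n}$ pieces of the frontier costs a constant number of bits per issue. This holds even though the negotiator is given the exact POS for every weight vector.

### 4.2. Functions with Lipschitz Hessians

The frontier contains the minimizer of $f_1$, which can be found without consulting anyone but negotiator 1. The mediator can start there and keep all later questions close to the frontier. On $\mathcal F$, Theorem 4.1 shows that this does not give privacy. On $\mathcal F_\rho$, a Newton step predicts the next point with an error much smaller than the noise.

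*Newton rule.* Write $y=y_{k-1}$, $r=r_k$ and $F=F_{\omega^k}$. Ask at $y$ and at $y+re_j/\sqrt m$ for $1\le j\le m$. Let $M$ be the matrix with columns

$$\frac{\sqrt m}{r}\big(\nabla F(y+re_j/\sqrt m)-\nabla F(y)\big).$$

If $\rho(|\nabla F(y)|+r)\le\theta$, take $z_k=y-M^{-1}\nabla F(y)$. Otherwise take the gradient step.

This combines Newton continuation (Allgower & Georg, 1990) with the idea of revealing only intermediate results that can be simulated from the output (Aggarwal, Mishra, & Pinkas, 2010; shelat & Venkitasubramaniam, 2015).

**Theorem 4.2.** *Consider the class $\mathcal F_\rho$, with $m\ge m_0$ and $\varepsilon\le\varepsilon_0$.*

*(i) Every method for the agreement problem with $T\le2^m$ has $\mathcal L\ge c\,m$.*

*(ii) For $0<\gamma\le1$, Algorithm 2 with the Newton rule solves the frontier problem with*

$$T\le Cm^2\varepsilon^{2-2n}/\gamma,\qquad\mathcal L\le\gamma.$$

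The two parts are proved in Appendices D and F. They are consistent because they permit different disclosures. Negotiators who agree to reveal the frontier give the mediator a route to every point of it. Negotiators who agree to reveal only one point do not.

## 5. Examples

**Example 5.1.** Let $m=1$. The sign of $F_{\omega^*}'(x)$ is determined by $x$ and $\hat x(\omega^*)$. Bisection therefore solves the agreement problem with $O(\log(1/\varepsilon))$ questions and zero leakage. This is the principle behind the median protocol of Aggarwal et al. (2010). Theorem 3.1 shows that it has no counterpart with many issues.

**Example 5.2.** Let $n=2$, $\omega^*=(\frac12,\frac12)$ and $t=1/(2\sqrt m)$, and put

$$f_1(x)=\tfrac12|x|^2,\qquad f_2(x)=\tfrac12\sum_{j=1}^mh_j\big(x_j-t-t/h_j\big)^2,\qquad h_j\in\{1,\kappa\}.$$

The numbers $h_j$ record which issues matter most to negotiator 2. The solution is $(t,\dots,t)$ for every $h$, so it says nothing about them.

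Run the algorithm of Lou and Wang (2016) from the origin, with step-size $\alpha$ and inactive constraints. After one step the weighted average has coordinates $\alpha t(1+h_j)/2$. Negotiator 1 removes the common mask in order to evaluate her gradient there, and this point determines all $m$ bits of $h$. On this small family a trusted mediator could avoid the disclosure by announcing the solution directly. Theorem 3.1 shows that no such repair works on all of $\mathcal F$.

## 6. Conclusion

We have determined the order of the information that a mediator's questions must disclose in well-conditioned negotiations with many issues. For methods with at most $2^{m/5}$ questions, it equals that of an unprotected quantized gradient method, both for one POS and for the frontier. With Lipschitz Hessians the frontier can be represented almost privately with polynomially many questions, while a single POS cannot.

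These are worst-case, information-theoretic statements. We have not optimized the constants, and we do not show that the disclosed information can be extracted efficiently. The sharp dependence on $\kappa$ and $n$, and the full trade-off between questions and leakage for the frontier, remain open.

## Appendix A. Proof of Lemma 3.1

Put $A=(P,Y)$, $W=(Q,Y^Q)$, $k=2N^2$ and $\iota=I(P;Y^Q\mid Q)$. Generate a Markov chain

$$A_0,W_1,A_1,\dots,W_k,A_k$$

as follows. Draw $A_0$ from the law of $A$. Draw $W_j$ from the law of $W$ given $A=A_{j-1}$, and $A_j$ from the law of $A$ given $W=W_j$. Both $(A_{j-1},W_j)$ and $(A_j,W_j)$ have the law of $(A,W)$, so the law of the chain is invariant under reversal. Write $A_j=(P_j,Y_j)$, and let $Q_j$ be the first component of $W_j$.

*Step 1: the first list often meets a late target.* Almost surely $Y_{j-1}^{Q_j}=Y_j^{Q_j}$ for every $j$. Hence all the lists $Y_0,\dots,Y_k$ agree up to and including their first entry in $Z=\bigcup_jZ_{Q_j}$. By (a), such an entry exists with probability at least $1/2$. In that case at least one of the events

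$$E=\{Y_0\text{ meets }Z_{Q_j}\text{ for some }j>N^2\},\qquad E'=\{Y_k\text{ meets }Z_{Q_j}\text{ for some }j\le N^2\}$$

occurs. Reversal exchanges these events, so $\Pr(E)\ge1/4$.

*Step 2: comparison with a random walk.* Let $\mathbb P$ be the law of $(A_0,Q_1,P_1,\dots,Q_k,P_k)$. Define a second law $\mathbb P_0$ with the same distribution of $A_0$. Under $\mathbb P_0$, draw $Q_j$ from the law of $Q$ given $P=P_{j-1}$, and $P_j$ from the law of $P$ given $Q=Q_j$.

Apply the chain rule to $\mathrm{KL}(\mathbb P\|\mathbb P_0)$. The steps producing $Q_j$ contribute zero, because $Q$ and $Y$ are conditionally independent given $P$. Under $\mathbb P$, the law of $P_j$ given the preceding listed variables is a conditional average of the laws of $P$ given $W=W_j$. By convexity of relative entropy, this step contributes at most

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(P\mid W)\,\|\,\mathrm{Law}(P\mid Q)\big)=\iota.$$

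Thus $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le k\iota$.

*Step 3: the random walk rarely meets the list.* Under $\mathbb P_0$, given $A_0$, the coordinates of $P_j$ are independent walks on $\{1,\dots,N\}$. Each moves to each existing neighbor with probability $1/4$ and otherwise stays. Apart from the constant vector, the orthonormal eigenvectors of this walk are $\sqrt{2/N}\cos(\pi l(p-\frac12)/N)$, $1\le l<N$. The eigenvalues are

$$\cos^2\frac{\pi l}{2N}\le e^{-\pi^2l^2/(4N^2)}.$$

After at least $N^2$ steps, every transition probability is therefore at most

$$\frac1N\Big(1+2\sum_{l\ge1}e^{-\pi^2l^2/4}\Big)\le\frac2N.$$

It follows that $\mathbb P_0(Q_j=q\mid A_0)\le(2/N)^d$ for all $q$ and all $j>N^2$. By (b),

$$\mathbb P_0(E)\le N^2\cdot32^{-d}N^{d-2}\cdot(2/N)^d=16^{-d}.$$

Data processing applied to the indicator of $E$ now gives

$$2N^2\iota\ge\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(E)\log\frac1{\mathbb P_0(E)}-1\ge d-1\ge d/2.\qquad\square$$

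## Appendix B. Proof of Lemma 3.2

For integers $p$ and $q$, define

$$a(p)=\lceil p/2\rceil,\qquad h(p)=\begin{cases}1,&p\text{ even},\\ \ell/(\ell+1),&p\text{ odd},\end{cases}\qquad (z(q),u(q))=\begin{cases}(q/2-\ell,\ \ell),&q\text{ even},\\ ((q+1)/2,\ 0),&q\text{ odd}.\end{cases}$$

Checking the four cases gives

$$h(p)\big(z(q)-a(p)\big)+u(q)=0\qquad\text{for }q\in\{p-1,p\}.\tag{5}$$

Also $|z(p)-z(p-1)|\ge\ell$, and $z$ is integer-valued and at most two-to-one.

Apply these maps coordinatewise. Put

$$s=\frac1{\ell N\sqrt d},\qquad b_q=sz(q),\qquad\bar a=sa(P),\qquad\bar u=su(Q),\qquad H=\operatorname{diag}h(P),\qquad\varrho=16R\lambda.$$

Then $s\sqrt d=16\lambda$ and $|\bar u|\le1/N$. Each of $|b_q|$, $|\bar a|$, $\varrho$ and $\|H-\mathrm{Id}\|$ is at most $1/\ell$. In particular $Z_q\subset B(0,1/2)$.

Fix a smooth cutoff $\chi(x)=\chi_0(|x|^2)$ with values in $[0,1]$, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$. Its first three derivatives are bounded independently of the dimension. With $b=b_Q$, define

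$$\begin{aligned}\phi_Q(x)&=\chi\big((x-b)/\varrho\big)\,\langle\bar u,x-b\rangle,\\ \psi_P(x)&=\tfrac12\chi(x)\big(\langle H(x-\bar a),x-\bar a\rangle-|x|^2\big),\\ \zeta_{P,Q}(x)&=\tfrac12\chi\big((x-b)/(2\lambda)\big)\,\langle(\mathrm{Id}-H)(x-b),x-b\rangle.\end{aligned}$$

(a) By the product rule, the second and third derivatives of $\psi_P$ and the Hessian of $\zeta_{P,Q}$ are $O(1/\ell)$. The Hessian of $\phi_Q$ is $O(1/(N\varrho))=O(\ell^{-2})$, and its third derivative is $O(1/(N\varrho^2))=O(N/(\ell R))$. All implied constants are absolute.

(b) By (5), $H(b-\bar a)+\bar u=0$, which is the first assertion. On $B(b,\lambda)$ all three cutoffs equal 1. There $\phi_Q=\langle\bar u,x-b\rangle$, and expansion about $b$ gives

$$\tfrac12|x|^2+\psi_P+\zeta_{P,Q}=\tfrac12|x-b|^2-\langle\bar u,x-b\rangle+\tfrac12\langle H^{-1}\bar u,\bar u\rangle.$$

The last term is determined by $Q$ and the number $J$ of coordinates in which $Q$ is even and $P$ is odd. The remaining assertions follow.

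(c) Consider the integer points in a ball of radius $t\sqrt d$. The unit cubes centered at them lie in a ball of radius $(t+\frac12)\sqrt d$, whose volume is at most $(\sqrt{2\pi e}\,(t+\frac12))^d$. Each integer point equals $z(q)$ for at most $2^d$ values of $q$. Finally, $2\sqrt{2\pi e}\,(t+\frac12)\le13t$.

(d) The event says that $|z(Q)-y/s|\le\sqrt d/8$. It forces at most $d/16$ coordinates of $z(Q)-y/s$ to have absolute value at least $1/2$. Given $P$, the coordinates have this property independently, each with probability at least $1/2$. Hoeffding's inequality bounds the probability of the event by $e^{-2d(7/16)^2}\le2^{-d/2}$. $\square$

## Appendix C. Proof of Lemma 3.3

Run the method on $f$ and on $f^0$ with the same random coins. In the run on $f^0$, list $\xi(x)$ for the points $x$ returned by negotiator 1, and append $\eta$ of the output. Call this list $Y$. The run on $f^0$ depends only on $P$, $U$ and the coins, so it is conditionally independent of $Q$ given $P$.

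Let $G$ be the event that, in this run, a negotiator $i\ge2$ returns a point with $\xi(x)\in B(b_Q,2\lambda)$. By Lemma 3.2(d),

$$\Pr(G)\le T2^{-d/2}\le2^{-d/4}.$$

Suppose $G$ does not occur. By (i), (ii) and locality, the two runs ask the same questions up to and including the first question to negotiator 1 whose answer under $f_1^0$ has $\xi(x)\in Z_Q$. If there is no such question, the runs are identical. This has two consequences outside $G$.

First, by (iii), $Y$ meets $Z_Q$ whenever the run on $f$ is accurate. Hence $Y$ meets $Z_Q$ with probability at least $3/4-2^{-d/4}\ge1/2$.

Second, $Y^Q$ is a fixed function of $(V_1,Q)$. To compute it, answer the questions in $V_1$ using the constant function $f_1^0$, apply $\xi$, append $\eta$ of the output, and cut after the first entry in $Z_Q$.

By Lemma 3.2(c), $Y$ meets $Z_q$ for at most $(T+1)(13R)^d\le(26R)^d$ values of $q$. For large $d$ this is at most $32^{-d}(1000R)^{d-2}$. So Lemma 3.1 applies.

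Given $Q$, the vector $P$ takes at most $2^d$ values. Revealing the indicator of $G$, and then revealing $Y^Q$ when $G$ occurs, gives

$$\frac d{4N^2}\le I(P;Y^Q\mid Q)\le I(P;V_1\mid Q)+1+d\Pr(G).$$

The claim follows for large $d$. $\square$

## Appendix D. Proofs of Theorems 3.1(i), 3.2(i) and 4.2(i)

Put $\mu=(\kappa+1)/2$ and $\tau=(\kappa-1)/(\kappa+1)$. If $g$ has a $\tau$-Lipschitz gradient, then for any point $e$ the function $\mu(\frac12|x-e|^2+g)$ is 1-strongly convex with a $\kappa$-Lipschitz gradient.

Take $d=m$. For smooth functions $\Phi,\Psi$ supported in $B(0,1)$, define

$$f_1=\mu\Big(\tfrac12|x|^2+\frac\Phi{\omega_1^*}\Big),\qquad f_2=\mu\Big(\tfrac12|x|^2+\frac\Psi{\omega_2^*}\Big),\qquad f_i=\tfrac\mu2|x|^2\quad(i\ge3).\tag{6}$$

Then $F_{\omega^*}=\mu(\frac12|x|^2+\Phi+\Psi)$, and no $\nabla f_i$ vanishes outside $B(0,1)$. Choose $\ell$ with $C_1/\ell\le\tau\min\{\omega_1^*,\omega_2^*\}$. The functions (6) then belong to $\mathcal F$ whenever the Hessians of $\Phi$ and $\Psi$ are bounded by $C_1/\ell$.

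**Proof of Theorem 3.1(i).** Let $N=1000R$, $\varepsilon\le\lambda$ and $K=\lfloor\log(1/\varepsilon)/\log(1/\lambda)\rfloor$. Take independent $(N,m)$-pairs $(P_j,Q_j)$, $1\le j\le K$, and write $\mathbf P,\mathbf Q$ for the two sequences. Put $o_0=0$ and

$$o_j=o_{j-1}+\lambda^{j-1}b_{Q_j},\qquad\xi_j(x)=\frac{x-o_{j-1}}{\lambda^{j-1}}.$$

Use (6) with

$$\Phi=\sum_{j=1}^K\lambda^{2j-2}\,\phi_{Q_j}\circ\xi_j,\qquad\Psi=\sum_{j=1}^K\lambda^{2j-2}\,(\psi_{P_j}+\zeta_{P_j,Q_j})\circ\xi_j.$$

The balls $B_j=B(o_j,\lambda^j)$ are nested. The $j$th term of either sum is supported in $B_{j-1}$ and affine on $B_j$. At each point, at most one term of each sum therefore has a nonzero Hessian. So all value functions belong to $\mathcal F$.

By Lemma 3.2(b) and induction, $\frac12|x|^2$ plus the first $j$ terms of both sums equals $\frac12|x-o_j|^2$ plus a constant on $B_j$. Hence the exact solution is $o_K$. Both $o_K$ and $f_1$ are determined by $\mathbf Q$.

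Fix $j$ and condition on the pairs with index less than $j$. Apply Lemma 3.3 to $(P_j,Q_j)$, with $U$ the later pairs and $\xi=\eta=\xi_j$. To obtain $f^0$, delete $\phi_{Q_j}$, $\zeta_{P_j,Q_j}$ and all later terms. The functions $f_i^0$ belong to $\mathcal F$ for the same reason as before. Conditions (i) and (ii) follow from the supports. For (iii), an accurate output $x$ satisfies

$$|x-o_j|\le\varepsilon+|o_K-o_j|\le2\lambda^j,$$

so $|\xi_j(x)-b_{Q_j}|\le2\lambda$.

Since $Q_{>j}$ is independent of the first $j$ pairs, (3) and the chain rule give

$$\mathcal L\ge I(\mathbf P;V_1\mid\mathbf Q)=\sum_jI(P_j;V_1\mid\mathbf Q,P_{<j})\ge\sum_jI(P_j;V_1\mid Q_{\le j},P_{<j})\ge\frac{Km}{5N^2}.\qquad\square$$

**Proof of Theorem 3.2(i).** Let $N=\lceil4000R\,T^{1/m}\rceil$ and $\varepsilon\le1/(4000\ell)$. Take one $(N,m)$-pair, and use (6) with $\Phi=\phi_Q$ and $\Psi=\psi_P$. The exact solution is $b_Q$.

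Consider the run with $\phi_Q$ deleted. Let $Y$ list the points $(x,0)$, where $x$ ranges over the points returned by negotiator 1, followed by $(\text{output},1)$. This list depends only on $P$ and the coins. Use the targets

$$Z_q'=(Z_q\times\{0\})\cup(B(b_q,\varepsilon)\times\{1\}).$$

Couple this run with the true run as in Appendix C. The other negotiators have the same functions in both runs, so there is no exceptional event. Thus $Y^Q$ is a function of $(V_1,Q)$, and $Y$ meets $Z_Q'$ with probability at least $3/4$.

Apply Lemma 3.2(c) with $t=R$ and with $t=N/4000$. The number of targets met is at most

$$T(13R)^m+(13N/4000)^m\le2(13N/4000)^m.$$

This is at most $32^{-m}N^{m-2}$ if $2N^2\le9^m$. The latter holds for $m\ge m_0$, because $N\le8000R\,2^m$. Lemma 3.1 and (3) give

$$\mathcal L\ge I(P;V_1\mid Q)\ge\frac m{4N^2}\ge c\,m\,T^{-2/m}.\qquad\square$$

**Proof of Theorem 4.2(i).** If $T\le2^m$, the preceding proof has $N\le8000R$. By Lemma 3.2(a), the third derivatives of $\phi_Q$ and $\psi_P$ are then bounded by $8000C_1/\ell$. Choose $\ell$ large enough in terms of $\rho,\kappa,\omega^*$. All functions used in that proof then belong to $\mathcal F_\rho$, and it gives $\mathcal L\ge cm$. $\square$

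## Appendix E. Proof of Theorem 4.1(i)

Let $d=m-n$, and take $m\ge5n$, so that $T\le2^{d/4}$. Write $x=(v,y)\in\mathbb R^n\times\mathbb R^d$. Keep $\mu$ and $\tau$ from Appendix D. Let $N=1000R$ and $r=\varepsilon/\lambda$. We choose $\ell$ in Step 1 and then take $\varepsilon_0$ small.

Choose $K\ge cr^{1-n}$ points $\omega^1,\dots,\omega^K\in\Delta_n$ at mutual distance at least $3r$, each with its first two components at least $1/4$. Put

$$w_j(v)=r\chi\big((v-\omega^j)/r\big).$$

*Step 1: the profiles.* Let $g$ be a smooth function supported in the unit ball of $\mathbb R^d$, with Hessian bounded by $2C_1/\ell$. Then $g$ and $\nabla g$ obey the same bound. Define

$$\tilde g(w,y)=\begin{cases}w^2g(y/w),&w>0,\\0,&w\le0,\end{cases}\qquad L_jg(v,y)=\tilde g(w_j(v),y).$$

The function $\tilde g$ is supported in the cone $|y|\le w$, is smooth away from the origin, and is positively homogeneous of degree two. Differentiation shows that its gradient is $O(|w|/\ell)$ and its Hessian is $O(1/\ell)$ away from the origin. So $\tilde g$ is continuously differentiable with an $O(1/\ell)$-Lipschitz gradient.

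We have $0\le w_j\le r$, $\nabla w_j=O(1)$ and $\nabla^2w_j=O(1/r)$. By the chain rule, $\nabla L_jg$ has size $O(r/\ell)$ and is $O(1/\ell)$-Lipschitz, with absolute constants. The value and gradient of $L_jg$ vanish where $w_j(v)=0$.

Take independent $(N,d)$-pairs $(P_j,Q_j)$, and write $\Psi_j=\psi_{P_j}+\zeta_{P_j,Q_j}$. Define

$$f_i(v,y)=\mu\big(\tfrac12|v-e_i|^2+\tfrac12|y|^2+G_i(v,y)\big),$$

where

$$G_1=\sum_j\frac{L_j\phi_{Q_j}}{\omega_1^j},\qquad G_2=\sum_j\frac{L_j\Psi_j}{\omega_2^j},\qquad G_i=0\quad(i\ge3).$$

The terms of each sum have separated supports. So for $\ell$ large in terms of $\kappa$, each $G_i$ has a $\tau$-Lipschitz gradient. For $r<1/4$, the function $G_i$ vanishes near $(e_i,0)$, which is therefore the minimizer of $f_i$. Thus $f_i\in\mathcal F$. The same holds after deleting any $\phi_{Q_j}$ and $\zeta_{P_j,Q_j}$.

*Step 2: the location of the frontier.* We claim that

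$$(v,y)=\hat x(\omega)\ \text{ and }\ w_j(v)>0\quad\Longrightarrow\quad\Big|\frac y{w_j(v)}-b_{Q_j}\Big|<\lambda.\tag{7}$$

Optimality in $v$ gives $v-\omega=-\sum_i\omega_i\nabla_vG_i$, so $|v-\omega|\le Cr$. Since $|v-\omega^j|<r$, the ratios $\alpha_i=\omega_i/\omega_i^j$, $i=1,2$, satisfy $|\alpha_i-1|\le Cr$.

By optimality in $y$, the point $y/w_j(v)$ minimizes

$$\tfrac12|\cdot|^2+\alpha_1\phi_{Q_j}+\alpha_2\Psi_j.$$

Up to an additive constant this is a rescaled restriction of $F_\omega/\mu$, so it is $(1/\mu)$-strongly convex. By Lemma 3.2(b), its gradient at $b_{Q_j}$ equals $(\alpha_1-1)\nabla\phi_{Q_j}+(\alpha_2-1)\nabla\Psi_j$, which has norm at most $Cr$. The distance in (7) is therefore at most $Cr$. This is less than $\lambda$ when $\varepsilon\le\varepsilon_0$.

*Step 3: what the exact solution reveals.* Let $\mathbf J=(J(P_j,Q_j))_j$. Suppose two profiles have the same $(\mathbf Q,\mathbf J)$. By (7) and Lemma 3.2(b), their gradients agree at every POS of the first profile. Their maps $\hat x$ therefore coincide. So $(\mathbf Q,\mathbf J)$ determines both $f_1$ and the exact solution.

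*Step 4: the leakage from one pair.* Fix $j$, and condition on $P_{<j}$ and all $Q_i$ with $i\ne j$. Apply Lemma 3.3 with $U=P_{>j}$, obtaining $f^0$ by deleting $\phi_{Q_j}$ and $\zeta_{P_j,Q_j}$. Let $\xi(v,y)=y/w_j(v)$ when $w_j(v)>0$. Otherwise let $\xi(v,y)$ be a fixed point outside the unit ball. Conditions (i) and (ii) hold by Step 1.

To define $\eta$, select an output point $(v',y')$ with $v'$ nearest to $\omega^j$, and return $y'/r$. Since $w_j=r$ on $B(\omega^j,r/2)$, the optimality conditions give $\hat x(\omega^j)=(\omega^j,rb_{Q_j})$. An accurate output therefore has $|v'-\omega^j|\le\varepsilon$. Moreover, $(v',y')$ is within $\varepsilon$ of a POS $(v,y)$. Then $|v-\omega^j|\le2\varepsilon\le r/2$, so $w_j(v)=r$. By (7),

$$|y'/r-b_{Q_j}|\le\lambda+\varepsilon/r=2\lambda.$$

This verifies (iii). Hence $I(P_j;V_1\mid\mathbf Q,P_{<j})\ge d/(5N^2)$.

*Step 5: summation.* The vector $\mathbf J$ takes at most $(d+1)^K$ values. By (3) and the chain rule,

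$$\mathcal L\ge I(\mathbf P;V_1\mid\mathbf Q,\mathbf J)\ge I(\mathbf P;V_1\mid\mathbf Q)-K\log(d+1)\ge K\Big(\frac d{5N^2}-\log(d+1)\Big).$$

For $m\ge m_0$, this is at least $c\,m\,\varepsilon^{1-n}$. $\square$

## Appendix F. Proofs of the upper bounds

For a schedule, write $x_k=\hat x(\omega^k)$, $D_k=|y_{k-1}-x_k|$ and $E_k=|y_k-x_k|$. Suppose that $D_1\le\kappa r_1$ and that, for some $1\le p\le\infty$,

$$E_k\le\theta D_k+\beta_k,\qquad\|\beta_k\|_{L^p}\le3r_k.\tag{8}$$

By (2), $D_{k+1}\le E_k+2\kappa^2r_k$. Since $\theta C_0+3+2\kappa^2\le(1-\frac1{2\kappa})C_0$, induction gives

$$\|D_k\|_{L^p}\le C_0r_k,\qquad\|E_k\|_{L^p}\le C_0r_k.\tag{9}$$

**Proof of Theorems 3.1(ii) and 4.1(ii).** We show by induction that $|g_i^k-\nabla f_i(y_{k-1})|\le r_k$. For $k=1$, this follows from $|\nabla f_i(0)|\le\kappa$. If it holds through step $k$, then (1) gives (8) and (9) through step $k$, with $p=\infty$. Thus $|y_k-y_{k-1}|\le2C_0r_k$, and

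$$|\nabla f_i(y_k)-g_i^k|\le(2\kappa C_0+1)r_k\le6\kappa C_0r_{k+1}.$$

The choice of $\mathcal N$ completes the induction.

Let $r=\varepsilon/(2C_0)$. For the agreement problem, use the descent at $\omega^*$ to radius $r$ and output $y_K$. For the frontier problem, use the descent at $e_1$ followed by the sweep of radius $r$, and output the points of the sweep. Accuracy follows from (9) and (4). The numbers of steps are at most $C\log(1/\varepsilon)$ and $C\varepsilon^{1-n}$, respectively. Each step uses $n$ questions. Every view is determined by the broadcasts, which take at most $Cm$ bits per step. $\square$

**A bound for Algorithm 2.** We check below that both rules satisfy

$$|z_k-x_k|\le\theta D_k+r_k.\tag{10}$$

For $p=2m+2$, we have $\mathbb E|\Xi_k|^p=m(m+2)\cdots(3m)\le(3m)^{p/2}$. So (10) implies (8) and (9) with this $p$.

Compare the law of $(y_1,\dots,y_K)$ with that of independent Gaussian vectors having means $x_k$ and covariances $(r_k^2/m)\,\mathrm{Id}$. The second law depends only on the exact solution. In both applications below, $V_i$ is a function of $f_i$ and $(y_1,\dots,y_K)$. Mutual information is at most the largest relative entropy to a fixed reference law. The chain rule and the formula for the relative entropy of two Gaussians therefore give

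$$\mathcal L\le\sup_f\sum_{k=1}^K\frac m{r_k^2}\,\mathbb E|z_k-x_k|^2.\tag{11}$$

**Proof of Theorem 3.2(ii).** Start from $y_0=0$, use the descent at $\omega^*$ to radius $\varepsilon/(2C_0)$, and output $y_K$. By (1), a successful search has error at most $\sqrt\gamma\,r_k$, and a gradient step has error at most $\theta D_k$. This proves (10).

The search succeeds whenever $D_k\le2C_0r_k$. By (9),

$$\mathbb E|z_k-x_k|^2\le\gamma r_k^2+\frac{\mathbb ED_k^{2m+2}}{(2C_0r_k)^{2m}}\le(\gamma+C_0^24^{-m})r_k^2\le C\gamma r_k^2.$$

The leakage bound follows from (11), and the bound on $T$ follows from the size of $\mathcal N_\gamma$. By (9) and Chebyshev's inequality, $\Pr(E_K>\varepsilon)\le1/4$. $\square$

**Proof of Theorem 4.2(ii).** Let $r=c_1\gamma\varepsilon^n/m$, with $c_1$ a small constant. Obtain $y_0$ within $r$ of $\hat x(e_1)$ by $O(\log(1/r))$ gradient steps on $f_1$ alone. Then run the sweep of radius $r$ and output $\{y_1,\dots,y_K\}$. The preliminary questions and those of step 1 are put only to negotiator 1 and depend only on $f_1$. So the views have the form required for (11).

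Each column of $M-\nabla^2F(y)$ has norm at most $\rho r/(2\sqrt m)$. Hence $\|M-\nabla^2F(y)\|\le\rho r/2$. If the Newton step is taken, then $\rho r\le1$, so $\|M^{-1}\|\le2$. Taylor's formula and (1) give

$$|z_k-x_k|\le2\,|M(y-x_k)-\nabla F(y)|\le\rho(r+D_k)D_k\le\theta D_k.$$

If the gradient step is taken, then $\theta<\rho(\kappa D_k+r)$. In both cases,

$$|z_k-x_k|\le\min\{\theta D_k,\ \rho(\kappa D_k+r)D_k\}.$$

This proves (10). Since $p\ge4$, (9) also gives $\mathbb E|z_k-x_k|^2\le Cr^4$.

There are $K\le C\varepsilon^{2-n}/r$ steps. By (11) and Chebyshev's inequality,

$$\mathcal L\le CKmr^2\le Cc_1\gamma\varepsilon^2,\qquad\Pr\big(\text{(4) fails}\big)\le K(2C_0r/\varepsilon)^2\le Cc_1\gamma/m,$$

where $C$ does not depend on $c_1$. For small $c_1$, these are at most $\gamma$ and $1/4$. Finally,

$$T\le n(m+1)K+O(\log(1/r))\le Cm^2\varepsilon^{2-2n}/\gamma.\qquad\square$$

## References

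Ada, A., Chattopadhyay, A., Cook, S., Fontes, L., Koucký, M., & Pitassi, T. (2014). The hardness of being private. *ACM Transactions on Computation Theory, 6*(1).

Aggarwal, G., Mishra, N., & Pinkas, B. (2010). Secure computation of the median (and other elements of specified ranks). *Journal of Cryptology, 23*, 373–401.

Alistarh, D., & Korhonen, J. H. (2020). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

Allgower, E. L., & Georg, K. (1990). *Numerical continuation methods: An introduction*. Springer.

Bar-Yehuda, R., Chor, B., Kushilevitz, E., & Orlitsky, A. (1993). Privacy, additional information, and communication. *IEEE Transactions on Information Theory, 39*, 1930–1943.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences, 68*, 702–732.

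Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Ehtamo, H., Hämäläinen, R., Heiskanen, P., Teich, J., Verkama, M., & Zionts, S. (1999). Generating Pareto solutions in a two-party setting: Constraint proposal methods. *Management Science, 45*, 1697–1709.

Ehtamo, H., Kettunen, E., & Hämäläinen, R. (2001). Searching for joint gains in multi-party negotiations. *European Journal of Operational Research, 130*, 54–69.

Elkordy, A. R., Zhang, J., Ezzeldin, Y. H., Psounis, K., & Avestimehr, S. (2022). How much privacy does federated learning with secure aggregation guarantee? arXiv:2208.02304.

Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M. J., & Wright, R. N. (2006). Secure multiparty computation of approximations. *ACM Transactions on Algorithms, 2*, 435–472.

Gupta, N., Gade, S., Chopra, N., & Vaidya, N. H. (2020). Preserving statistical privacy in distributed optimization. arXiv:2004.01312.

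Heiskanen, P. (1999). Decentralized method for computing Pareto solutions in multiparty negotiations. *European Journal of Operational Research, 117*(3).

Kushilevitz, E. (1992). Privacy and communication complexity. *SIAM Journal on Discrete Mathematics, 5*, 273–284.

Li, Q., Gundersen, J. S., Heusdens, R., & Christensen, M. G. (2020). Privacy-preserving distributed processing: Metrics, bounds, and algorithms. arXiv:2009.01098.

Lou, Y., & Wang, S. (2016). Approximate representation of the Pareto frontier in multiparty negotiations: Decentralized methods and privacy preservation. *European Journal of Operational Research, 254*, 968–976.

Lu, Y., & Zhu, M. (2018). Privacy preserving distributed optimization using homomorphic encryption. *Automatica, 96*, 314–325.

Menart, M., & Nikolov, A. (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

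Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nozari, E., Tallapragada, P., & Cortés, J. (2015). Differentially private distributed convex optimization via functional perturbation. arXiv:1512.00369.

Sehgal, S. K., & Pal, A. K. (2005). Privacy preserving decentralized method for computing a Pareto-optimal solution. *Lecture Notes in Computer Science, 3741*, 578–583.

shelat, a., & Venkitasubramaniam, M. (2015). Secure computation from millionaire. In *Advances in Cryptology – ASIACRYPT 2015*. Springer.

Tsitsiklis, J. N., & Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity, 3*, 231–243.

Xu, J., Xu, K., & Yang, D. (2021). Learner-private convex optimization. arXiv:2102.11976.

Yu, W., Gundersen, J. S., Heusdens, R., & Li, Q. (2026). When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds. arXiv:2601.13001.
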